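# A ONE-STEP PROOF OF THE LIPSCHITZ CONTINUITY OF APPROXIMATE SOLUTIONS TO CONCAVE EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a solvable parametric scalar equilibrium problem on a bounded convex set, with a bifunction that is concave in its first variable and uniformly Lipschitz in the parameter. A single chain of three inequalities gives a sharp bound for the Hausdorff distance between two approximate solution sets. The bound contains the theorem of Li, Li and Chen on joint Lipschitz continuity in the parameter and the tolerance, for tolerances bounded away from zero. It shows that both of their constants may be taken equal to the diameter of the constraint set. Convex programs and affine monotone variational inequalities are treated as applications.

*Key words and phrases:* Equilibrium problem, Approximate solution, Hausdorff distance, Sharp Lipschitz constant.

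## 1. INTRODUCTION

Minimization problems and variational inequalities are both instances of the equilibrium problem of Blum and Oettli [6], so one stability estimate for that problem serves them both. Under strong monotonicity assumptions, exact solutions are unique and can be shown to be Hölder continuous in a parameter; see, for example, [5]. Without such assumptions the exact solution set may jump, and one turns to approximate solutions.

Kimura and Yao [8] and Anh and Khanh [1] studied the semicontinuity of approximate solution mappings, and Li and Li [9] studied their continuity. In [10, Theorem 2.3], Li, Li and Chen proved Lipschitz continuity in the tolerance and the parameter jointly, for bifunctions concave in the first variable. Their proof has three stages. The first varies the tolerance, by forming a convex combination with an exact solution. The second varies the parameter, using the first stage for nearby parameters and a finite covering for distant ones. The third joins the two estimates by the triangle inequality. Anh, Khanh and Tam [2] obtained Hölder estimates of a related kind, and vector problems were treated by Anh, Nguyen and Tam [3] and by Han [7].

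Closely related ideas appeared earlier in convex programming. Moving a point toward a strictly feasible point is the idea behind Robinson's error bound [12]; see also Mangasarian [11]. Attouch and Wets [4] proved Lipschitz stability of the approximate minimizers of convex functions.

The purpose of this note is to prove [10, Theorem 2.3] in one step. The convex combination is the device of [10, 12] and is not ours. The simplification lies in how it is used. We combine an approximate solution of one problem with an exact solution of the *other* problem, and we choose a weight that is independent of the points and symmetric in the two problems. This absorbs both perturbations at once. No lemma, auxiliary function, intermediate solution set, case distinction or compactness argument is needed, and the resulting bound is sharp.

Section 2 contains the proof, an example of equality and a comparison with earlier arguments. Section 3 specializes the estimate to optimization problems and variational inequalities.

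## 2. LIPSCHITZ CONTINUITY OF THE APPROXIMATE SOLUTIONS TO (PSEP)

Let $X$ and $Y$ be normed spaces. Let $E\subset X$ be nonempty, convex and bounded, let $M\subset Y$ be nonempty, and let $f:E\times E\times M\to\mathbb R$. Given a tolerance $\epsilon\ge0$ and a parameter $\mu\in M$, the parametric scalar equilibrium problem asks for $x\in E$ with

$$\text{(PSEP)}\qquad f(x,y,\mu)\ge-\epsilon,\qquad\forall y\in E.$$

We write $S_\epsilon(\mu)$ for its solution set. As in [10], it is a standing assumption that these sets are nonempty for all $\epsilon\ge 0$ and $\mu\in M$. Equivalently,

$$S_0(\mu)\neq\emptyset,\qquad\forall\mu\in M.$$

Put $\rho:=\sup_{x,z\in E}\|x-z\|$. The Hausdorff distance between nonempty sets $A,B\subset E$ is

$$H(A,B):=\max\Big\{\sup_{u\in A}\inf_{v\in B}\|u-v\|,\ \sup_{v\in B}\inf_{u\in A}\|u-v\|\Big\}.$$

**Theorem 2.1.** *In the setting above, assume that*

(i) *$f(\cdot,y,\mu)$ is concave on $E$ for all $y\in E$ and $\mu\in M$;*

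(ii) *$f(x,y,\cdot)$ is $\ell$-Lipschitz on $M$ for all $x,y\in E$.*

*Then, for all $\mu_1,\mu_2\in M$ and all $\epsilon_1,\epsilon_2\ge0$ that are not both zero,*

$$H(S_{\epsilon_1}(\mu_1),S_{\epsilon_2}(\mu_2))\le\rho\,\frac{|\epsilon_1-\epsilon_2|+\ell\|\mu_1-\mu_2\|}{\max\{\epsilon_1,\epsilon_2\}+\ell\|\mu_1-\mu_2\|}.\tag{1}$$

*Proof.* Put

$$r:=\ell\|\mu_1-\mu_2\|,\qquad\lambda:=\frac{\min\{\epsilon_1,\epsilon_2\}}{\max\{\epsilon_1,\epsilon_2\}+r}\in[0,1],$$

so that the right side of (1) is $(1-\lambda)\rho$. Let $x\in S_{\epsilon_1}(\mu_1)$ and $z\in S_0(\mu_2)$. For every $y\in E$,

$$f(\lambda x+(1-\lambda)z,y,\mu_2)\ \ge\ \lambda f(x,y,\mu_2)\ \ge\ -\lambda(\epsilon_1+r)\ \ge\ -\epsilon_2.\tag{2}$$

The first inequality uses (i) and $f(z,y,\mu_2)\ge0$, the second uses (ii) and $f(x,y,\mu_1)\ge-\epsilon_1$, and the third uses the definition of $\lambda$. Thus $\lambda x+(1-\lambda)z$ lies in $S_{\epsilon_2}(\mu_2)$, and its distance from $x$ is $(1-\lambda)\|x-z\|\le(1-\lambda)\rho$. Exchanging the indices $1$ and $2$ leaves $\lambda$ unchanged, so (1) follows. ■

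The main theorem of [10] is an immediate consequence. We state it with its original hypotheses.

**Corollary 2.1** ([10, Theorem 2.3], with explicit constants). *Let $0<\widetilde\epsilon<\epsilon_0$. In addition to the hypotheses of Theorem 2.1, let $E$ and $M$ be compact and let each $f(\cdot,y,\mu)$ be upper semicontinuous. Then there are $a>0$ and $\widetilde\kappa>0$ such that*

$$H(S_{\epsilon_1}(\mu_1),S_{\epsilon_2}(\mu_2))\le\frac{a}{\widetilde\epsilon}\,|\epsilon_1-\epsilon_2|+\frac{\widetilde\kappa\ell}{\widetilde\epsilon}\,\|\mu_1-\mu_2\|\tag{3}$$

*for all $\epsilon_1,\epsilon_2\in[\widetilde\epsilon,\epsilon_0]$ and $\mu_1,\mu_2\in M$. Any positive numbers $a,\widetilde\kappa\ge\rho$ will do.*

*Proof.* The denominator in (1) is at least $\widetilde\epsilon$. ■

**Remark 2.1.** Compactness, upper semicontinuity and the upper bound $\epsilon_0$ were not used. Upper semicontinuity only ensures that each $S_\epsilon(\mu)$, being an intersection of superlevel sets, is closed in $E$, so that $H$ is a metric on these sets rather than a pseudometric. The intermediate results of [10] also follow from (1). Taking $\mu_1=\mu_2$ gives Lemma 2.2 and Theorem 2.1 of that paper, and taking $\epsilon_1=\epsilon_2$ gives its Theorem 2.2.

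**Remark 2.2.** Condition (ii) enters (2) only through the bound $|f(x,y,\mu_1)-f(x,y,\mu_2)|\le r$ on $E\times E$. Hence $\ell\|\mu_1-\mu_2\|$ may be replaced in (1) by any such $r$. For example, $r=\ell\|\mu_1-\mu_2\|^\alpha$ covers data that are uniformly Hölder in the parameter.

The next example shows that nothing is lost in (2).

**Example 2.1.** Let $\rho,\ell,b>0$, $X=Y=\mathbb R$, $E=[0,\rho]$, $M=[0,b]$ and

$$f(x,y,\mu)=\frac{\ell\mu}{\rho}(y-x).$$

All hypotheses of Corollary 2.1 hold, and $S_\epsilon(\mu)=\{x\in[0,\rho]:\ell\mu x\le\rho\epsilon\}$. Given $\epsilon_1>0$, $\epsilon_2\in[0,\epsilon_1]$ and $s\ge0$, put $\mu_1=\epsilon_1/\ell$ and $\mu_2=\mu_1+s$, and suppose that $b\ge\mu_2$. Then

$$S_{\epsilon_1}(\mu_1)=[0,\rho],\qquad S_{\epsilon_2}(\mu_2)=\Big[0,\frac{\rho\epsilon_2}{\epsilon_1+\ell s}\Big].$$

The Hausdorff distance between these intervals is $\rho(\epsilon_1-\epsilon_2+\ell s)/(\epsilon_1+\ell s)$. So equality can occur in (1) for any prescribed tolerances and any prescribed value of $\|\mu_1-\mu_2\|$.

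Now fix $b=\epsilon_0/\ell$. Taking $s=0$, $\epsilon_2=\widetilde\epsilon$ and $\epsilon_1\downarrow\widetilde\epsilon$ shows that (3) forces $a\ge\rho$. Taking $\epsilon_1=\epsilon_2=\widetilde\epsilon$ and $s\downarrow0$ shows that it forces $\widetilde\kappa\ge\rho$. Thus neither constant in Corollary 2.1 can be lowered in general.

**Remark 2.3.** The covering step in the proof of [10, Theorem 2.2] joins $\mu_1$ to $\mu_2$ by a chain of parameters with steps at most $\epsilon/(2\ell)$. Such a chain need not exist when $M$ is disconnected, as with $M=\{0,1\}$ and $\epsilon<\ell$. The step can be repaired by using $H\le\rho$ for distant parameters, but the three stages and the case distinction then remain. The proof of Theorem 2.1 involves no parameter other than $\mu_1$ and $\mu_2$.

**Remark 2.4.** The shortest other route to (3) that we know applies the error bound of [11, 12] to the convex gap function $h(x)=\sup_{y\in E}\{-f(x,y,\mu_2)\}-\epsilon_2$, with $z\in S_0(\mu_2)$ as a Slater point. Written out in full, it separates the cases $h(x)\le0$ and $h(x)>0$. In the second case it moves $x$ toward $z$ by the fraction $h(x)/(h(x)-h(z))$, and then estimates this fraction in terms of the data. The geometry is the same as in (2). Fixing $\lambda$ in advance removes the gap function, the cases and that estimate.

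## 3. APPLICATIONS

We now obtain the two applications in [10] with explicit constants. In this section $E$ is nonempty, convex and compact with diameter $\rho$. We take $\mu_1,\mu_2\in M$ and $\epsilon_1,\epsilon_2\ge\widetilde\epsilon>0$.

### 3.1. Optimization Problems

For $\phi:E\times M\to\mathbb R$, the set of $\epsilon$-minimizers of $\phi(\cdot,\mu)$ is

$$\bar S_\epsilon(\mu):=\Big\{x\in E:\phi(x,\mu)\le\inf_{y\in E}\phi(y,\mu)+\epsilon\Big\}.$$

**Corollary 3.1.** *Assume that*

(i) *$\phi(\cdot,\mu)$ is convex and lower semicontinuous on $E$ for all $\mu\in M$;*

(ii) *$\phi(x,\cdot)$ is $\frac\ell2$-Lipschitz on $M$ for all $x\in E$.*

*Then*

$$H(\bar S_{\epsilon_1}(\mu_1),\bar S_{\epsilon_2}(\mu_2))\le\frac{\rho}{\widetilde\epsilon}\big(|\epsilon_1-\epsilon_2|+\ell\|\mu_1-\mu_2\|\big).$$

*Proof.* The bifunction $f(x,y,\mu)=\phi(y,\mu)-\phi(x,\mu)$ is concave in $x$ and $\ell$-Lipschitz in $\mu$, and its approximate solution sets are the sets $\bar S_\epsilon(\mu)$. Since a lower semicontinuous function attains its minimum on a compact set, $\bar S_0(\mu)\ne\emptyset$. Theorem 2.1 applies. ■

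### 3.2. Variational Inequalities

Let $X^*$ be the dual of $X$. For $g:E\times M\to X^*$, put

$$S^I_\epsilon(\mu):=\{x\in E:\langle g(x,\mu),y-x\rangle\ge-\epsilon,\ \forall y\in E\}.$$

**Corollary 3.2.** *Assume that*

(i) *$S_0^I(\mu)\ne\emptyset$ for all $\mu\in M$;*

(ii) *$g(\cdot,\mu)$ is affine and monotone on $E$ for all $\mu\in M$;*

(iii) *$g(x,\cdot)$ is $\ell$-Lipschitz on $M$ for all $x\in E$.*

*Then*

$$H(S^I_{\epsilon_1}(\mu_1),S^I_{\epsilon_2}(\mu_2))\le\frac{\rho}{\widetilde\epsilon}\big(|\epsilon_1-\epsilon_2|+\ell\rho\|\mu_1-\mu_2\|\big).$$

*Proof.* We check the hypotheses of Theorem 2.1 as in [10], with $f(x,y,\mu)=\langle g(x,\mu),y-x\rangle$. By (iii), $f$ is $\ell\rho$-Lipschitz in $\mu$. By (ii), for $u,v,y\in E$ and $t\in[0,1]$,

$$\begin{aligned}&f(tu+(1-t)v,y,\mu)-tf(u,y,\mu)-(1-t)f(v,y,\mu)\\&\qquad=t(1-t)\langle g(u,\mu)-g(v,\mu),u-v\rangle\ge0.\end{aligned}$$

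So $f$ is concave in its first variable, and Theorem 2.1 applies with $\ell\rho$ in place of $\ell$. ■

## REFERENCES

1. L. Q. Anh and P. Q. Khanh, Semicontinuity of the approximate solution sets of multivalued quasiequilibrium problems, *Numer. Funct. Anal. Optim.*, **29** (2008), 24-42.

2. L. Q. Anh, P. Q. Khanh and T. N. Tam, On Hölder continuity of approximate solutions to parametric equilibrium problems, *Nonlinear Anal.*, **75** (2012), 2293-2303.

3. L. Q. Anh, K. T. Nguyen and T. N. Tam, On Hölder continuity of approximate solution maps to vector equilibrium problems, *Turkish J. Math.*, **41** (2017), 1591-1607.

4. H. Attouch and R. J.-B. Wets, Quantitative stability of variational systems: III. $\epsilon$-approximate solutions, *Math. Programming*, **61** (1993), 197-214.

5. M. Bianchi and R. Pini, A note on stability for parametric equilibrium problems, *Oper. Res. Lett.*, **31** (2003), 445-450.

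6. E. Blum and W. Oettli, From optimization and variational inequalities to equilibrium problems, *Math. Student*, **63** (1994), 123-145.

7. Y. Han, Lipschitz continuity of approximate solution mappings to parametric generalized vector equilibrium problems, *J. Optim. Theory Appl.*, **178** (2018), 763-793.

8. K. Kimura and J. C. Yao, Semicontinuity of solution mappings of parametric generalized vector equilibrium problems, *J. Optim. Theory Appl.*, **138** (2008), 429-443.

9. X. B. Li and S. J. Li, Continuity of approximate solution mappings for parametric equilibrium problems, *J. Glob. Optim.*, **51** (2011), 541-548.

10. X. B. Li, S. J. Li and C. R. Chen, Lipschitz continuity of an approximate solution mapping to equilibrium problems, *Taiwanese J. Math.*, **16** (2012), 1027-1040.

11. O. L. Mangasarian, Error bounds for nondifferentiable convex inequalities under a strong Slater constraint qualification, *Math. Programming*, **83** (1998), 187-194.

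12. S. M. Robinson, An application of error bounds for convex programming in a linear space, *SIAM J. Control*, **13** (1975), 271-273.
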